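# Higher-Order Concavity: A Trichotomy for Structured Multi-Armed Bandits on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose arms lie on a line and whose expected rewards lie in $[0,1]$ and have $k$-th divided differences with at most $s$ sign changes, where $k\ge2$ and $s$ are known. Concave rewards have $k=2$ and $s=0$. For fixed $k$, $n$ equally spaced arms and small $\varepsilon,\delta$, the sample complexity of finding an $\varepsilon$-optimal arm is of order $M\varepsilon^{-2}\log(1/\delta)$. Here $M=1$ if $s=0$, $M=\log n$ if $1\le s<k$ and $\delta\le1/\log n$, and $M=n$ if $s\ge k$. For $s=0$ and $\delta\le1/k$ the complexity is $\Theta(k\varepsilon^{-2}\log(1/\delta))$, with absolute constants, on every compact set of at least $k$ arms. We also prove regret bounds.

## I. Introduction

In a multi-armed bandit problem a learner looks for a good action by trying actions and observing noisy rewards [1]. Without further knowledge, the number of trials grows linearly with the number of actions. Knowing the shape of the reward curve can change this. Szögi [2] showed that for a concave curve on $n$ equally spaced arms,

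$$\mathcal O\left(\varepsilon^{-2}\left((\log n)^2+\log n\cdot\log(1/\delta)\right)\right)$$

samples suffice to find an $\varepsilon$-optimal arm with probability $1-\delta$. For unimodal curves, the same work assumes a known gap between neighbouring arms.

We ask which shapes make the problem easy without a gap. Unimodality limits the sign changes of the first differences, and concavity those of the second differences. It is therefore natural to allow the $k$-th differences $s$ sign changes. For fixed $k\ge2$ and expectations in $[0,1]$ there turn out to be exactly three behaviours. The table holds for $\varepsilon\le1/20$ and $\delta\le1/10$, and its middle row also assumes $\delta\le1/\log n$.

| Sign changes | Example with $k=2$ | Optimal sample complexity |
|---|---|---|
| $s=0$ | concave | $\Theta(\varepsilon^{-2}\log(1/\delta))$ |
| $1\le s<k$ | S-shaped | $\Theta(\log n\cdot\varepsilon^{-2}\log(1/\delta))$ |
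| $s\ge k$ | bell-shaped | $\Theta(n\,\varepsilon^{-2}\log(1/\delta))$ |

The easy classes are nonparametric, and for large $k$ their members can have many local maxima. They are easy because they cannot hide a narrow peak, which would cost $k$ sign changes.

The closest earlier results concern concave rewards; see [3] for a survey. Regret of order $\sqrt T$, up to logarithms, was obtained in [4] for a fixed curve and in [5] for adversarial curves on an interval. Carpentier, Rouyer, Tsybakov and Akhavan [6] obtained the sharp optimization error for bounded convex functions on an interval, so the order $\varepsilon^{-2}$ in that case is theirs. A linear dependence on $n$ is known to be unavoidable for unimodal rewards [7]. Several shapes were compared in [8] for the different task of thresholding. Smoothness alone does not give our rates, since the optimal regret for $\beta$-Hölder curves is $T^{(\beta+1)/(2\beta+1)}$ up to logarithms [9].

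Higher-order convexity is classical in approximation theory [10]. To our knowledge, the upper bounds below are new for $k\ge3$ and for $1\le s<k$. Even for concave rewards, our regret bound $\mathcal O(\sqrt T)$ removes the logarithms from the bounds we know of.

## II. Multi-armed Bandits

The arms form a compact set $\mathcal A\subset\mathbb R$. Sampling arm $a$ gives a fresh reward with expectation $f(a)$. Let $f^*=\sup_{\mathcal A}f$, and for $S\subseteq\mathcal A$ let $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$. Implied constants are absolute unless stated otherwise.

**Definition 1.** *Arm $a$ is $\varepsilon$-optimal if $f(a)\ge f^*-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ if it never takes more than $T$ samples and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. The regret of playing $a_1,\dots,a_T$ is $\mathbb E\sum_t(f^*-f(a_t))$.*

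**Statement 1** ([1]). *The mean of $m$ independent samples of a $1$-subgaussian arm differs from its expectation by more than $u$ with probability at most $2e^{-mu^2/2}$.*

**Statement 2** ([11]). *On $n$ arms, Median Elimination is $(\varepsilon,\delta)$-PAC with sample complexity $\mathcal O(n\varepsilon^{-2}\log(1/\delta))$, for $\varepsilon,\delta\le1/2$.*

The proof of Statement 2 uses only a tail bound of the form in Statement 1, so it applies to subgaussian arms.

## III. Divided Differences and Polynomials

Divided differences are defined by $f[x]=f(x)$ and

$$f[x_0,\dots,x_j]=\frac{f[x_1,\dots,x_j]-f[x_0,\dots,x_{j-1}]}{x_j-x_0}.$$

They are symmetric in the points, and those of order $k$ vanish on polynomials of degree less than $k$. For a set $W$ of $k$ nodes, the interpolating polynomial of degree less than $k$ is

$$p_W(y)=\sum_{w\in W}L_w(y)f(w),\qquad L_w(y)=\prod_{v\in W\setminus\{w\}}\frac{y-v}{w-v}.$$

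We call $L_w(y)$ the *weight* of $w$ at $y$. The weights sum to one, and for $y\notin W$,

$$f[W\cup\{y\}]=\frac{f(y)-p_W(y)}{\prod_{w\in W}(y-w)}.\tag{1}$$

**Statement 3** (Chebyshev's alternation theorem [12]). *Let $S\subset\mathbb R$ be compact with at least $k\ge2$ points. There are a polynomial $P_S$ of degree $k-1$ and points $t_1<\dots<t_k$ of $S$ such that $|P_S|\le1$ on $S$ and $P_S(t_i)=(-1)^{k-i}$.*

The polynomial $P_S$ is the normalized error of the best uniform approximation of $x^{k-1}$ on $S$ by polynomials of lower degree. All its zeros lie in $(t_1,t_k)$. Consequently $t_1=\min S$, $t_k=\max S$, and $P_S$ increases on $[t_k,\infty)$.

**Statement 4** (Kiefer and Wolfowitz [13]). *Let $\mathcal A$ have at least $k$ points and let $\phi(x)=(1,x,\dots,x^{k-1})^\top$. There is a finitely supported distribution $\pi$ on $\mathcal A$ such that $\Sigma=\mathbb E_\pi\phi\phi^\top$ is invertible and $\phi(x)^\top\Sigma^{-1}\phi(x)\le k$ on $\mathcal A$, with equality on the support of $\pi$.*

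## IV. Arms with a Sign-Change Structure

Zeros are ignored when sign changes are counted.

**Definition 2.** *A function $f:\mathcal A\to\mathbb R$ belongs to $\mathcal F(k,s)$ if, for all arms $x_0<\dots<x_m$, the sequence $f[x_i,\dots,x_{i+k}]$, $0\le i\le m-k$, has at most $s$ sign changes.*

The class is preserved by restriction to a subset, by multiplication by a real number, and by adding a polynomial of degree less than $k$. We work under the following assumptions.

**Assumption 1.** *$f\in\mathcal F(k,s)$, where $k\ge2$ and $s\ge0$ are known, and there are at least $k$ arms.*

**Assumption 2.** *$\operatorname{osc}_{\mathcal A}f\le R$ for a known $R$.*

**Assumption 3.** *Every reward distribution is $1$-subgaussian.*

The next assumption is used only where it is mentioned.

**Assumption 4.** *$\mathcal A=\{1,\dots,n\}$.*

**Theorem 1.** *Let Assumptions 1–4 hold with $R=1$, and let $\varepsilon\le1/20$ and $\delta\le1/10$. If $1\le s<k$, suppose also that $\delta\le1/\log n$. Up to factors depending only on $k$, the smallest sample complexity of an $(\varepsilon,\delta)$-PAC algorithm is*

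$$\frac{M}{\varepsilon^2}\log\frac1\delta,\qquad M=\begin{cases}1&\text{if }s=0,\\ \log n&\text{if }1\le s<k,\\ n&\text{if }s\ge k.\end{cases}$$

**Theorem 2.** *Let Assumptions 1–3 hold with $s=0$ and $R=1$, and let $\varepsilon\le1/20$ and $\delta\le\min\{1/10,1/k\}$. On every such arm set, the smallest sample complexity is $\Theta(k\varepsilon^{-2}\log(1/\delta))$.*

Both theorems are proved at the end of Section VIII. We start with two elementary properties of the class.

**Lemma 1.** *If $\mathcal A$ is finite, it is enough to check Definition 2 on the sequence of all arms.*

*Proof.* Let $X=\{x_0<\dots<x_{k+1}\}$. The recursion and symmetry give

$$f[X\setminus\{x_j\}]=\frac{(x_j-x_0)f[x_0,\dots,x_k]+(x_{k+1}-x_j)f[x_1,\dots,x_{k+1}]}{x_{k+1}-x_0}.$$

So, after a point is deleted from a sequence, the new $i$-th divided difference is a convex combination of the old $i$-th and $(i+1)$-th. If it is nonzero, one of these two has its sign. Every alternating subsequence of the new differences therefore gives one of the old differences, and deletion cannot add sign changes. □

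For example, under Assumption 4, a sum of $k$ real exponentials with unknown rates and coefficients lies in $\mathcal F(k,k-1)$. Its $k$-th difference is again such a sum, and so has at most $k-1$ sign changes.

Say that a function *zigzags* on $x_0<\dots<x_m$ if its $m$ increments are nonzero and alternate in sign.

**Lemma 2.** *If $g$ zigzags on $m+1$ points and $m\ge k$, then its $k$-th divided differences on these points have $m-k$ sign changes. Hence $f\in\mathcal F(k,s)$ has total variation at most $(k+s)\operatorname{osc}_Sf$ on every finite $S\subseteq\mathcal A$.*

*Proof.* The differences of a strictly alternating sequence again alternate strictly. By induction, so do the $m-k+1$ divided differences of order $k$. It follows that $f$ has at most $k+s$ monotone runs on $S$, and each contributes at most $\operatorname{osc}_Sf$. □

The upper bounds rest on the following notion.

**Definition 3.** *Let $S\subseteq\mathcal A$ be compact and $0<\alpha\le1$. A finite set $X\subseteq S$ containing $\min S$ and $\max S$ is an $\alpha$-grid of $S$ if*

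$$f(y)\le\max\{f(x),f(z)\}+\alpha\operatorname{osc}_Sf\tag{2}$$

*for every $f\in\mathcal F(k,s)$ and all $x<y<z$ in $S$ with $X\cap(x,z)=\emptyset$.*

Applying (2) to $-f$ gives $f(y)\ge\min\{f(x),f(z)\}-\alpha\operatorname{osc}_Sf$. A grid remains a grid when further points of $S$ are added. A finite set is a grid of itself.

Grids are analogues, for a nonparametric class, of polynomial meshes [14] and geometric coresets [15]. We need small grids for arbitrary subsets $S$, because the good arms need not form an interval.

## V. The Case of No Sign Change

**Theorem 3.** *Let $s=0$. Every nonempty compact $S\subseteq\mathcal A$ has an $\alpha$-grid $X$ with $|X|\le14k/\alpha$. It can be chosen so that every $f\in\mathcal F(k,0)$ also satisfies*

$$\sup_Sf\le\max_Xf+\alpha\operatorname{osc}_Xf.\tag{3}$$

We compare $f$ with $P_S$ and count oscillations. This is the classical method for proving Bernstein-type inequalities in Chebyshev spaces [16].

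*Proof.* If $|S|<k$, take $X=S$. Otherwise let $P=P_S$ and $q=\lceil2/\alpha\rceil$. Let $Z$ be the set of real points at which $P$ equals one of the levels $i/q$, $i=-q,\dots,q$. Then $Z$ contains $t_1,\dots,t_k$, and

$$|Z|\le(k-1)(2q+1)\le7k/\alpha.$$

For every closed interval $I$ between consecutive points of $Z$ that meets $S$, put $\min(S\cap I)$ and $\max(S\cap I)$ into $X$. Then $|X|\le14k/\alpha$, and $X$ contains all the $t_i$.

Take $x<y<z$ in $S$ with $X\cap(x,z)=\emptyset$. These three points lie in one interval $I$, with $y$ in its interior. Since $|P(y)|\le1$, the polynomial stays between two consecutive levels on $I$. Let $\sigma$ be the sign of $P(y)$. Then $\sigma P\ge0$ on $I$, and $P$ varies there by at most $\alpha/2$.

Let $\gamma$ be any number larger than the oscillation of $f$ on $\{t_1,\dots,t_k,x,z\}$. Suppose that

$$f(y)>\max\{f(x),f(z)\}+\alpha\gamma,\tag{4}$$

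and set $g=\sigma P-f/(2\gamma)$. Then $g(x)>g(y)<g(z)$.

The interval $I$ is contained in some $[t_i,t_{i+1}]$, and $\sigma P=1$ at exactly one of these two endpoints. In the list $t_1,\dots,t_k$, replace that endpoint by $x,y,z$. This gives an increasing list of $k+2$ points, in which any neighbour of the triple has $\sigma P=-1$.

On each step not involving $y$, the function $\sigma P$ changes by at least $1$ in absolute value, while $f/(2\gamma)$ changes by less than $1/2$. So $g$ moves in the direction of $\sigma P$ on those steps, and it zigzags on the whole list.

By Lemma 2, the two $k$-th divided differences of $g$ on this list have opposite signs. They equal those of $-f/(2\gamma)$, which contradicts $s=0$. Thus (4) is false. Letting $\gamma$ decrease to the oscillation proves (2). Taking $x,z$ to be consecutive points of $X$ proves (3). □

## VI. The Case of Fewer Than $k$ Sign Changes

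The previous argument extracts one sign change from a narrow peak. With a finer grid we can extract $k$ of them.

**Theorem 4.** *Let $s<k$ and let Assumption 4 hold. Every nonempty $S\subseteq\mathcal A$ has an $\alpha$-grid with $\mathcal O(\alpha^{-1}k^2\log k\cdot\log n)$ points.*

Call a pair $x<y$ in $S$ *left-stable* if there are nodes $u_{k-1}<\dots<u_1<u_0=x$ in $S$ whose weights at $y$ satisfy

$$\sum_{i=1}^{k-1}|L_{u_i}(y)|\le\alpha/2.$$

A *right-stable* pair $y<z$ is defined by reflection, with nodes $z=v_0<v_1<\dots<v_{k-1}$.

**Lemma 3.** *If $x<y$ is left-stable and $y<z$ is right-stable, then (2) holds for every $f\in\mathcal F(k,k-1)$.*

*Proof.* For $i=0,\dots,k$ consider the $k$ nodes

$$W_i=\{u_0,\dots,u_{k-i-1}\}\cup\{v_0,\dots,v_{i-1}\}.$$

The absolute weight of $u_j\in W_i$ at $y$ is

$$\prod_{l<k-i,\ l\ne j}\frac{y-u_l}{|u_j-u_l|}\cdot\prod_{l<i}\frac{v_l-y}{v_l-u_j}.$$

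Compare this with its absolute weight in $W_0$. The omitted factors have $l\ge k-i>j$, so they exceed $1$. The added factors are less than $1$. Hence the absolute weight in $W_i$ is at most that in $W_0$. In the same way, the absolute weight of $v_j$ in $W_i$ is at most that in $W_k$.

In every $W_i$, the nodes other than $x$ and $z$ therefore have total absolute weight at most $\alpha$. The weights of $x$ and $z$, when present, are positive. With $c=\max\{f(x),f(z)\}$ we obtain

$$p_{W_i}(y)-c=\sum_{w\in W_i}L_w(y)(f(w)-c)\le\alpha\operatorname{osc}_Sf.$$

If (2) failed, then $f(y)>p_{W_i}(y)$ for all $i$. By (1), $f[W_i\cup\{y\}]$ would have sign $(-1)^i$. These are the $k+1$ consecutive divided differences on $u_{k-1},\dots,u_0,y,v_0,\dots,v_{k-1}$. They would have $k$ sign changes, a contradiction. □

**Lemma 4.** *$S$ can be partitioned into $\mathcal O(\alpha^{-1}k^2\log k\cdot\log n)$ blocks of consecutive arms so that every pair $x<y$ within a block is left-stable.*

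*Proof.* We may assume $|S|\ge k$. Make the first $k-1$ arms singleton blocks, and let $a_1$ be the $k$-th arm. Given $a_j$, let $P_j$ be the polynomial of Statement 3 for $S\cap(-\infty,a_j]$. Let $a_{j+1}$ be the first arm of $S$ at which $P_j$ exceeds $2$. The construction stops at $a_B$, when no such arm exists. Put $a_{B+1}=\infty$.

On $S\cap[a_j,a_{j+1})$ the polynomial $P_j$ is increasing, with values in $[1,2]$. Divide this set into at most $\lceil2/\alpha\rceil$ blocks on which $P_j$ varies by at most $\alpha/2$.

Take $x<y$ in one block. Use the nodes $t_1,\dots,t_{k-1},x$, where the $t_i$ are the alternation points of $P_j$. Since $y$ is to the right of all the nodes, the weight of $t_i$ has sign $(-1)^{k-i}=P_j(t_i)$, and $L_x(y)\ge1$. Interpolation is exact for $P_j$, so

$$\sum_{i<k}|L_{t_i}(y)|=P_j(y)-L_x(y)P_j(x)\le P_j(y)-P_j(x)\le\alpha/2.$$

It remains to bound $B$. We apply maximal Vandermonde products to a power of $P_j$, a device known from polynomial meshes [14]. Let $m=\lceil4\log_2(2k)\rceil$ and $p=m(k-1)+1$. Then $p\le mk\le2^{m/2}$.

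For $j\ge p$, let $V_j$ be the largest value of $\prod_{i<l}(w_l-w_i)$ over arms $w_1<\dots<w_p\le a_j$ of $S$. As the arms are integers,

$$1\le V_j\le n^{p^2/2}.$$

Let $p\le j<B$. The polynomial $P_j^m$ has degree $p-1$, is bounded by $1$ at the maximizing nodes, and exceeds $2^m$ at $a_{j+1}$. Hence one of these nodes has absolute weight at least $2^m/p\ge2^{m/2}$ at $a_{j+1}$. Replacing that node by $a_{j+1}$ multiplies the Vandermonde product by its absolute weight. Thus $V_{j+1}\ge2^{m/2}V_j$, and

$$B\le p+\frac{p^2\log_2n}{m}=\mathcal O(k^2\log k\cdot\log n).\qquad\square$$

*Proof of Theorem 4.* Let $X$ consist of the endpoints of the blocks of Lemma 4 and of its reflected version. If $x<y<z$ lie in $S$ and $X\cap(x,z)=\emptyset$, then the three points share a block in each partition. Lemma 3 gives (2). □

## VII. Elimination with Grids

In this section either $s=0$, or $1\le s<k$ and Assumption 4 holds. By Theorems 3 and 4, there is a known integer $N\ge14k$ such that every nonempty compact subset of $\mathcal A$ has an $\alpha$-grid of at most $N/\alpha$ points, where

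$$N=14k\quad(s=0),\qquad N=\mathcal O(k^2\log k\cdot\log n)\quad(1\le s<k).\tag{5}$$

All grids in the algorithm are chosen with this size bound.

Each round halves a bound on the oscillation of the remaining arms. The round first thins the arms to a fine grid, which costs no samples. It then estimates $f$ on the fine grid by sampling a coarse grid $X$ and bisecting where necessary. Finally it removes the arms that look poor.

A *cell* consists of two consecutive points of $X$ and the arms of the fine grid between them. A cell is *steep* in round $j$ if it has an interior arm and the sample means at its endpoints differ by more than $\gamma_j/16$.

**Algorithm 1** Grid Elimination

```
Input: 0 < ε ≤ R, 0 < δ < 1
Output: an arm that is ε-optimal with probability at least 1 − δ
  J = ⌈log₂(R/ε)⌉, S_J = A
  for j = J, J−1, ..., 0 do
    γ_j = 2^j ε,  α_j = 4^(−j−1),  δ_j = α_j δ,  q_j = 43 N (j+1)
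    n_j = ⌈2^13 log(2 q_j/δ_j) / γ_j²⌉
    G_j = an α_j-grid of S_j
    X = a (1/32)-grid of G_j, together with every 4^(j+1)-th arm of G_j
    Sample each arm of X n_j times, and let μ denote the sample means.
    repeat 2j+2 times
      Select the steep cells (only the first 64k if there are more).
      Add the middle arm of each to X and sample it n_j times.
    end repeat
    For y in G_j \ X set μ(y) = μ(left endpoint of the cell of y).
    S_(j−1) = { x in G_j : μ(x) ≥ max μ − γ_j/4 }
  end for
  return any arm of S_(−1)
```

**Theorem 5.** *Under Assumptions 1–3, in either case of (5), Algorithm 1 is $(\varepsilon,\delta)$-PAC with sample complexity*

$$\mathcal O\left(\frac N{\varepsilon^2}\log\frac N\delta+N\log^2\frac{2R}\varepsilon\right).$$

Round $j$ always samples at most $33N+128k(j+1)\le q_j$ arms. Call it *accurate* if all its sample means are within $\gamma_j/64$ of their expectations. Each arm is chosen before its samples are drawn. By Statement 1, given the past, the round is therefore accurate with probability at least $1-\delta_j$.

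**Lemma 5.** *If round $j$ is accurate and $\operatorname{osc}_{S_j}f\le\gamma_j$, then $|\mu-f|\le\gamma_j/8$ on $G_j$.*

*Proof.* The values of $f$ at the endpoints of a steep cell differ by more than $\gamma_j/32$. By Lemma 2, there are at most $32(k+s)<64k$ steep cells at any time. So every steep cell is bisected.

Initially each cell spans at most $2^{2j+2}$ gaps between neighbouring arms of $G_j$. A cell that is not steep is never changed. Hence no steep cell remains after $2j+2$ passes.

For an interior arm $y$ of a final cell, (2) and its version for $-f$ give

$$|f(y)-\mu(y)|\le\frac{\gamma_j}{32}+\frac{\gamma_j}{16}+\frac{\gamma_j}{64}<\frac{\gamma_j}8.$$

For the arms of $X$, the claim follows from accuracy. □

**Lemma 6.** *Let $-1\le j\le J$ and $\gamma_{-1}=\varepsilon/2$. If rounds $J,\dots,j+1$ are accurate, then*

$$\operatorname{osc}_{S_j}f\le\gamma_j,\qquad\sup_{S_j}f\ge f^*-\sum_{i=j+1}^J\alpha_i\gamma_i\ge f^*-\frac\varepsilon2.$$

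*Proof.* The claim holds for $j=J$. Suppose it holds for some $j\ge0$. By (2),

$$\max_{G_j}f\ge\sup_{S_j}f-\alpha_j\gamma_j.$$

By Lemma 5, a best arm of $G_j$ survives, and every survivor has expectation at least $\max_{G_j}f-\gamma_j/2$. This is the claim for $j-1$. Finally, $\sum_{i\ge0}\alpha_i\gamma_i=\varepsilon/2$. □

*Proof of Theorem 5.* All rounds are accurate with probability at least $1-\sum_j\delta_j\ge1-\delta$. In that event, Lemma 6 with $j=-1$ shows that the output is $\varepsilon$-optimal. The number of samples is always at most

$$\sum_{j=0}^Jq_jn_j=\mathcal O\left(\sum_{j=0}^JN(j+1)\left(1+\frac{j+\log(N/\delta)}{4^j\varepsilon^2}\right)\right)=\mathcal O\left(N(J+1)^2+\frac N{\varepsilon^2}\log\frac N\delta\right).\quad\square$$

As in [17], letting the confidence depend on the round avoids a factor $\log T$ in the regret.

**Theorem 6.** *Under the assumptions of Theorem 5 with $R=1$, for every known horizon $T$ there is a policy with regret $\mathcal O(\sqrt{NT\log N})$.*

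*Proof.* Set $\varepsilon=\sqrt{(N\log N)/T}$. If $\varepsilon>1$, the claim is trivial. Otherwise run Algorithm 1 with $\delta=1/2$ and then play its output, stopping at time $T$.

If the rounds before round $j$ are accurate, Lemma 6 shows that every arm of $S_j$ is $2\gamma_j$-optimal. All later plays lie in $S_j$. Round $j$ is the first inaccurate round with probability at most $\delta_j$. The regret is therefore at most

$$\sum_j2\gamma_jq_jn_j+T\sum_j2\gamma_j\delta_j+T\varepsilon.$$

Since $\gamma_j\le2$, we have $n_j=\mathcal O(\gamma_j^{-2}(j+\log N))$. The first sum is thus $\mathcal O(\varepsilon^{-1}N\log N)$, and the other two terms are $\mathcal O(T\varepsilon)$. □

**Remark 1.** *Let $1\le s<k$ and $\mathcal A=[0,1]$, and suppose that $f$ has a known Lipschitz constant $L$. Run Algorithm 1 with accuracy $\varepsilon/2$ on $n=k+\lceil L/\varepsilon\rceil$ equally spaced arms. Then Theorem 5 holds with this value of $n$. For $s=0$ no Lipschitz condition is needed.*

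## VIII. Lower Bounds

**Theorem 7.** *Let Assumptions 1 and 2 hold with $R=1$, and let the noise be standard Gaussian. For $\varepsilon\le1/20$ and $\delta\le1/10$, every $(\varepsilon,\delta)$-PAC algorithm has sample complexity $\Omega(M\varepsilon^{-2}\log(1/\delta))$. For $T\ge M$, every policy has worst-case regret $\Omega(\sqrt{MT})$. Here one may take $M=k$ on every arm set. Under Assumption 4 one may also take:*

- *$M=\log n$, if $s\ge1$;*
- *$M=s\log n$, if $1\le s<k$ and $n\ge k^4$;*
- *$M=k^2\log n$, if $s=k-1$ and $n\ge k^4$;*
- *$M=n$, if $s\ge k$.*

The first lemma is a standard change of measure, as in [18].

**Lemma 7.** *Let $h$ be a random member of $\mathcal F(k,s)$, taking finitely many values, with $|h|\le1$ and $\max h=1$. If $M\ge2$ and $\mathbb E\,h(x)^2\le1/M$ for every arm $x$, then both lower bounds hold with this $M$.*

*Proof.* Let $\mathbb P_\theta$ be the joint law of $h$ and of a run with at most $T$ samples when $f=\theta h$. Under $\mathbb P_0$ the run is independent of $h$. The chain rule gives

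$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{T\theta^2}{2M}.$$

By Markov's inequality, any arm $a$ selected by the algorithm satisfies

$$\mathbb P_0(h(a)<0.9)\ge1-\frac1{0.81M}\ge0.38.$$

For the PAC bound take $\theta=10\varepsilon$ and let $a$ be the output. The event above has $\mathbb P_\theta$-probability at most $\delta$. By data processing,

$$\frac{50T\varepsilon^2}M\ge0.38\log\frac1\delta-\log2\ge0.07\log\frac1\delta.$$

For the regret take $\theta=\min\{1,\sqrt{M/T}\}/5$. By Pinsker's inequality, the two laws are within $0.1$ in total variation. Each play therefore loses at least $0.1\theta$ with probability at least $0.28$, and the regret is $\Omega(\min\{T,\sqrt{MT}\})$. □

**Lemma 8.** *Let $n\ge2$ and $1\le r\le\sqrt n$. Let $H:(0,\infty)\to[-1,1]$ satisfy $H(1)=1$ and $|H(u)|\le6/(r|\log u|)$. Draw an integer $y\in[\sqrt n,n]$ with probability proportional to $1/y$. Then $\mathbb E\,H(x/y)^2=\mathcal O(1/(r\log n))$ for every $x>0$.*

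*Proof.* The normalizing constant is $\Omega(\log n)$. For each integer $j\ge0$, the $y$ with $j\le r|\log(x/y)|<j+1$ lie in two intervals of logarithmic length $1/r$. On each interval, the sum of $1/y$ is at most $1/r+1/\sqrt n\le2/r$. Hence

$$\sum_y\frac{H(x/y)^2}y\le\frac4r\left(1+\sum_{j\ge1}\frac{36}{j^2}\right)=\mathcal O(1/r).\qquad\square$$

*Proof of Theorem 7.* **The case $M=k$.** Draw $y$ from the distribution of Statement 4 and put $h(x)=\phi(x)^\top\Sigma^{-1}\phi(y)/k$. This is a polynomial of degree less than $k$ with $h(y)=1$. The Cauchy–Schwarz inequality gives $|h|\le1$, and

$$\mathbb E\,h(x)^2=\phi(x)^\top\Sigma^{-1}\phi(x)/k^2\le1/k.$$

Lemma 7 applies. This case also covers the remaining ones whenever their $M$ is bounded by an absolute constant.

**The case $M=n$.** Let $h$ be the indicator of a uniformly random arm. At most $k+1$ of its $k$-th differences are nonzero, so it lies in $\mathcal F(k,k)$. Also $\mathbb E\,h(x)^2=1/n$.

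In the other three cases we take $h(x)=H(x/y)$ as in Lemma 8, and check membership in the class with Lemma 1.

**The case $M=\log n$.** Take $H(u)=ue^{1-u}$ and $r=1$. Differencing a polynomial times an exponential does not raise the degree of the polynomial. So the $k$-th differences of $h$ change sign at most once.

**The case $M=s\log n$.** We may assume $s\ge4$. Let $r$ be the largest odd integer with $5r-1\le s$. Let $C_r$ be the classical Chebyshev polynomial, with its sign chosen so that $C_r(\sin\vartheta)=\sin r\vartheta$. Put

$$H(u)=(ue^{1-u})^{4r}\,\frac{C_r(u-1)}{r(u-1)}.$$

This is an exponential times a polynomial of degree $5r-1\le s$, so $h\in\mathcal F(k,s)$. Also $H(1)=1$.

For $u\le2$, the bounds required in Lemma 8 follow from $|C_r(v)|\le\min\{1,r|v|\}$ on $[-1,1]$, from $ue^{1-u}\le\min\{1,eu\}$, and from $u|\log u|\le2|u-1|$. For $v=u-1\ge1$ we have $|C_r(v)|\le(2v)^r\le e^{rv}$ and $ue^{1-u}\le e^{-0.3v}$. Thus $|H(u)|\le1/(rv)$, which suffices.

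**The case $M=k^2\log n$.** Let $m=k-1$ and $r=m^2$. Set $H(u)=0$ for $u>1$, and

$$H(u)=u\left(\frac{\sin m\vartheta}{m\sin\vartheta}\right)^2\qquad\text{for }u=\cos^2\vartheta\le1.$$

On $(0,1]$ this is a polynomial of degree $k-1$ with $H(1)=1$ and $0\le H\le1$. Moreover,

$$H(u)\le\frac{u}{r(1-u)}\le\frac1{r|\log u|}.$$

A $k$-th difference of $h$ can be nonzero only if its window contains both $y$ and $y+1$. There are at most $k$ such windows, so $h\in\mathcal F(k,k-1)$. □

*Proof of Theorems 1 and 2.* The lower bounds are in Theorem 7. For $s\ge k$, the upper bound is Statement 2. Otherwise use Theorem 5, whose second term is absorbed by the first when $R=1$. The conditions on $\delta$ give $\log(N/\delta)=\mathcal O(\log(1/\delta))$, with a constant that depends on $k$ in Theorem 1 and is absolute in Theorem 2. □

## IX. Rewards That Change in Time

When there is no sign change, an adversary may choose a different curve in every round.

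**Assumption 5.** *Functions $f_1,\dots,f_T:\mathcal A\to[0,1]$ are fixed in advance. For a known $k\ge2$, either all their $k$-th divided differences are nonnegative, or all are nonpositive. Playing $a_t$ gives a reward in $[0,1]$ with conditional expectation $f_t(a_t)$.*

**Theorem 8.** *Under Assumption 5, for every compact $\mathcal A\subset\mathbb R$ and every $T\ge k$ there is a policy with*

$$\sup_{a\in\mathcal A}\sum_{t=1}^Tf_t(a)-\mathbb E\sum_{t=1}^Tf_t(a_t)=\mathcal O\left(\sqrt{kT}\,\log T\right).$$

We use the minimax and information argument of [5] and [19]. The new ingredient is the next lemma, which combines our grids with inverse-gap weights [20].

**Lemma 9.** *Let $\mathcal A$ be finite, let $f:\mathcal A\to[0,1]$ be arbitrary, and let $0<\eta\le1$. There is a distribution $\pi$ on $\mathcal A$ such that $\max f-\mathbb E_\pi f=\mathcal O(\eta\log(2/\eta))$ and, for every $g\in\mathcal F(k,0)$,*

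$$\max g-\max f\le\eta+\frac{224k}\eta\,\mathbb E_\pi(g-f)^2.$$

*Proof.* Write $\Delta=\max f-f$. Let $B_0=\{\Delta\le\eta\}$ and $B_j=\{2^{j-1}\eta<\Delta\le2^j\eta\}$ for $1\le j\le\lceil\log_2(1/\eta)\rceil$. For each nonempty $B_j$, take the grid $X_j$ of Theorem 3 with $\alpha=1/2$.

Spread mass $2^{-j-1}$ uniformly on $X_j$ for $j\ge1$, and spread the remaining mass uniformly on $X_0$. Each band contributes at most $\eta$ to $\mathbb E_\pi\Delta$, which gives the first claim.

Put $D^2=56k\,\mathbb E_\pi(g-f)^2$. Each point of $X_j$ has mass at least $2^{-j}/(56k)$, so $|g-f|\le2^{j/2}D$ on $X_j$. By (3),

$$\max_{B_j}g\le\tfrac32\max_{X_j}g-\tfrac12\min_{X_j}g.$$

For $j\ge1$ this gives

$$\max_{B_j}g-\max f\le2\cdot2^{j/2}D-2^j\eta/4\le4D^2/\eta.$$

For $j=0$ it gives the bound $\eta/2+2D\le\eta+4D^2/\eta$. □

*Proof of Theorem 8.* The sum $\sum_tf_t$ belongs to $\mathcal F(k,0)$ and has oscillation at most $T$. Replacing $\mathcal A$ by a $(1/T)$-grid therefore costs at most $1$ and leaves at most $14kT$ arms. Replace each observed reward by a random bit with that mean.

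There are now finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on $(f_1,\dots,f_T)$.

Let $Z$ consist of a best arm $a^*$ for $\sum_tf_t$ and the common sign of the divided differences. Its entropy is at most $\log(28kT)$. Let $\mathbb E_t$ denote expectation given the history before round $t$, and put

$$f=\mathbb E_tf_t,\qquad g_Z=\mathbb E_t[f_t\mid Z].$$

Averaging preserves a common sign, so $g_Z\in\mathcal F(k,0)$. Draw $a_t$ from the distribution $\pi$ that Lemma 9 assigns to $f$.

By Pinsker's inequality, the mutual information $I_t$ between $Z$ and the new arm and bit, given the history, is at least $2\,\mathbb E_t\mathbb E_\pi(g_Z-f)^2$. Hence

$$\mathbb E_t[f_t(a^*)-f_t(a_t)]=\mathbb E_t\,g_Z(a^*)-\mathbb E_\pi f\le\mathcal O\left(\eta\log\frac2\eta\right)+\frac{112k}\eta I_t.$$

The chain rule gives $\sum_t\mathbb EI_t\le\log(28kT)$. Sum over $t$ and take $\eta=\sqrt{k/T}$. □

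## X. Conclusion

For fixed $k$, bounded expectations and $n$ equally spaced arms, the effective number of arms is of order $1$, $\log n$ or $n$, according to whether the $k$-th differences have no sign change, fewer than $k$ sign changes, or at least $k$. In particular, the product $\log n\cdot\log(1/\delta)$ in the bound of [2] is avoidable for bounded concave rewards, but becomes necessary once a single inflection point is allowed.

For $s=0$, on any compact set of arms on the line, we obtained sample complexity

$$\mathcal O\left(\frac k{\varepsilon^2}\log\frac k\delta\right)$$

and regret $\mathcal O(\sqrt{kT\log k})$. Against an oblivious adversary whose curves share one sign, the regret is $\mathcal O(\sqrt{kT}\log T)$. For $s=k-1$ and $n\ge k^4$, the effective number of arms is $k^2\log n$, up to a factor $\log k$.

Some gaps remain. The upper bounds contain $\log(N/\delta)$ where the lower bounds contain $\log(1/\delta)$. For intermediate $s$ and $n\ge k^4$, we only place the effective number of arms between the orders $k+s\log n$ and $k^2\log k\cdot\log n$. The proof of Theorem 8 gives no efficient policy. Finally, unlike the finite-arm result of [2], Algorithm 1 needs a known bound $R$ on the range, although $R$ enters only through the additive term $N\log^2(2R/\varepsilon)$.

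## References

[1] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[2] R. Szögi, "Stochastic recursive optimization: A structured multi-armed bandit problem," report supervised by B. C. Csáji.

[3] T. Lattimore, "Bandit convex optimisation," arXiv:2402.06535, 2024.

[4] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM Journal on Optimization*, vol. 23, no. 1, pp. 213–240, 2013.

[5] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Conference on Learning Theory*, 2015.

[6] A. Carpentier, C. Rouyer, A. Tsybakov, and A. Akhavan, "Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension," arXiv:2607.12938, 2026.

[7] R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne, "Best-arm identification in unimodal bandits," arXiv:2411.01898, 2024.

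[8] J. Cheshire, P. Ménard, and A. Carpentier, "The influence of shape constraints on the thresholding bandit problem," in *Conference on Learning Theory*, 2020.

[9] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," in *International Conference on Artificial Intelligence and Statistics*, 2021.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[12] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[13] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, pp. 363–366, 1960.

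[14] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg, "Polynomial interpolation and approximation in $\mathbb C^d$," *Annales Polonici Mathematici*, vol. 106, pp. 53–81, 2012.

[15] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, no. 4, pp. 606–635, 2004.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[17] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, pp. 55–65, 2010.

[18] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *Journal of Machine Learning Research*, vol. 5, pp. 623–648, 2004.

[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *Journal of Machine Learning Research*, vol. 17, no. 68, pp. 1–30, 2016.

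[20] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," in *International Conference on Machine Learning*, 1999.
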